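\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}

\title{Quadrotor Fleets on Taut Tethers of Fixed Length:\\ Flat Ground Is the Only Lipschitz Terrain Without Locking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note studies a fleet of quadrotors, each tied to its own anchor by a massless cable of fixed length. The fleet must move between two formations while the cables stay taut and never touch. On level ground, among obstacles without overhangs, the set of admissible formations is shown to be contractible whenever it is nonempty. A geodesic controller with a scalar reference governor then completes every transfer that starts near hover. For given bounds on the cable lengths, the elevations, and the clearance margin, the transfer time is bounded independently of the number of vehicles. Flatness is necessary: for cables of zero thickness, every Lipschitz terrain other than a plane carries a locked fleet of at most 70 vehicles. For such cables on level ground, all admissible formations remain connected when one anchor is raised on a mast. With two masts, deciding whether two formations are connected is PSPACE-complete.
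\end{abstract}

\section{Introduction}

A tether gives an Unmanned Aerial Vehicle (UAV) a permanent supply of power, at the price of a constraint on its motion. Controllers for one tethered vehicle were developed in \cite{lee,nicotra,tognon}. Nguyen, Nicotra, and Garone \cite{source} consider a quadrotor on a taut cable of fixed length. They steer it along the geodesics of a sphere, and use a Reference Governor (RG) to reach distant set-points without losing tension. For one vehicle in open space, the geodesic gives the governor an obvious path to follow.

When several vehicles share the airspace, each cable is an obstacle for all the others, and it is no longer clear that a path exists. Hert and Lumelsky \cite{hert} plan spatial motions with straight cables by examining the triangles that the cables sweep. Planar robots are treated in \cite{zhang}. For slack cables, Cao et al.\ give a decentralized planner \cite{neptune}, which may deadlock, and a search over braids that excludes entanglement \cite{braids}. To our knowledge, it has not been determined when a fleet with taut cables of fixed length can reach all of its admissible formations. General results give little reason for optimism. Coordinated motion planning is PSPACE-hard already for rectangles in a box \cite{hss}, and even two free points in space admit no planner that is continuous in the start and the goal \cite{farber}.

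In this note, we show that the answer depends on the ground.
\begin{enumerate}
\item On level ground, with arbitrary clearances and obstacles without overhangs, any two admissible formations are joined by an explicit path, made of two geodesic arcs per vehicle and continuous in its endpoints (Theorem \ref{thm:flat}).
\item For cables of zero thickness, a Lipschitz terrain is free of locked fleets if and only if it is a plane (Theorem \ref{thm:terrain}).
\item For cables of zero thickness on level ground, one raised anchor never causes locking, and two raised anchors make reachability PSPACE-complete (Theorem \ref{thm:masts}).
\item Starting near hover, the controller of \cite{source} and one scalar governor fly the path of item 1 under all constraints. The time bound depends on the range of lengths, the lowest elevation, and the clearance margin, but not on the number of vehicles (Theorem \ref{thm:control}).
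\end{enumerate}
As in \cite{source}, the cables do not sag and there are no winches.

Several ideas come from discrete geometry. The motion in item 1 is a projective relative of the classical separation of bodies by dilation (see \cite{dawson}), and it is expansive in the spirit of \cite{cdr}. Interlocked sticks appear in \cite{snoeyink}, and the link between woven lines and rigidity in \cite{whiteley}. The idea of obtaining a locked configuration by perturbing an infinitesimally rigid touching one is taken from \cite{cdrlocked}. The hardness proof starts from the constraint logic of Hearn and Demaine \cite{hearn}, and the governor is an instance of the explicit RG \cite{erg}.

\section{Problem Statement}

Write the points of $\mathbb{R}^3$ as $(x,z)$, where $x\in\mathbb{R}^2$ and $z$ is the height. The terrain is the graph $z=h(x)$, and \emph{level ground} means $h=0$. Consider $N$ anchors $\mathbf{A}_i$ with distinct horizontal positions. They lie on the terrain, unless they are said to be on a \emph{mast}, which is a vertical segment joining the terrain to an anchor above it. Vehicle $i$ has position $\mathbf{p}_i$, with $\|\mathbf{p}_i-\mathbf{A}_i\|=L_i$, and its cable is the segment $C_i:=[\mathbf{A}_i,\mathbf{p}_i]$.

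Dropping the index, each vehicle obeys
\begin{equation}\label{eq:model}
\begin{cases}
m\ddot{\mathbf{p}}=T\mathbf{R}\hat{\mathbf{z}}-mg\hat{\mathbf{z}}-\left(T_c+m\|\dot{\mathbf{p}}\|^2/L\right)\hat{\mathbf{r}},\\
\dot{\mathbf{R}}=\mathbf{R}\boldsymbol{\omega}^\wedge,\qquad
\mathbf{J}\dot{\boldsymbol{\omega}}=-\boldsymbol{\omega}^\wedge\mathbf{J}\boldsymbol{\omega}+\boldsymbol{\tau},
\end{cases}
\end{equation}
where $m$ is the mass, $g$ the gravity acceleration, $\mathbf{J}>0$ the inertia matrix, $\mathbf{R}\in SO(3)$ the attitude, $\boldsymbol{\omega}$ the angular velocity, $\boldsymbol{\omega}^\wedge$ its cross-product matrix, $T$ the thrust, and $\boldsymbol{\tau}$ the torque. Moreover, $\hat{\mathbf{z}}$ is the vertical unit vector, $\hat{\mathbf{r}}:=(\mathbf{p}-\mathbf{A})/L$, and $T_c:=\langle T\mathbf{R}\hat{\mathbf{z}}-mg\hat{\mathbf{z}},\hat{\mathbf{r}}\rangle$. We require
\begin{equation}\label{eq:inputs}
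0\le T\le T_{max},\qquad \|\boldsymbol{\tau}\|\le\tau_{max},\qquad T_c\ge T_{c,min},
\end{equation}
where $\tau_{max},T_{c,min}>0$ and $T_{max}>mg+T_{c,min}$. The tension is $T_c+m\|\dot{\mathbf{p}}\|^2/L$, so \eqref{eq:inputs} keeps the cable taut.

A \emph{formation} $(\mathbf{p}_1,\dots,\mathbf{p}_N)$ is \emph{admissible} if every $C_i\setminus\{\mathbf{A}_i\}$ lies strictly above the terrain and misses the masts, and if
\begin{equation}\label{eq:clear}
\dist(C_i,C_j)>d_{ij}\quad(i\ne j),\qquad \dist(C_i,\mathcal{O})>d_i.
\end{equation}
Here $\mathcal{O}$ is a closed set of obstacles and $d_{ij},d_i\ge0$ are clearances, which can be chosen to cover the bodies of the vehicles as well. The \emph{margin} of a formation is the smallest slack in \eqref{eq:clear}. The cables are \emph{thin} if all clearances are zero and $\mathcal{O}=\emptyset$.

Let $\Omega$ be the set of admissible formations. The objective is to steer the fleet to a desired point of $\Omega$ without leaving $\Omega$ and without violating \eqref{eq:inputs}. Every such trajectory is a continuous path in $\Omega$. Hence, if $\Omega$ is not path-connected, some transfers are impossible for every controller. We then say that the fleet can \emph{lock}.

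A vehicle that is higher than its anchor is described by the \emph{slope} $u_i\in\mathbb{R}^2$ of its cable, through
\begin{equation}\label{eq:slope}
\mathbf{p}_i=\mathbf{A}_i+L_i\frac{(u_i,1)}{\sqrt{1+|u_i|^2}}.
\end{equation}
Straight segments in the slope plane correspond to geodesic arcs on the sphere. The individual geodesics may be incompatible. For example, take level ground, cables of length $10$, anchors at $x=(\mp1,0)$, initial slopes $(\pm1,\pm0.1)$, and desired slopes $(\pm1,\mp0.1)$. However the two geodesics are timed, the second components of the slopes agree at some instant, and the cables then meet at height $1$.

\section{Admissible Formations}

We first study $\Omega$ on level ground, and then in the presence of relief or masts.

\subsection{Level Ground}

Assume that $h=0$, that there are no masts, and that $\mathcal{O}$ has \emph{no overhangs}: if $(x,z)\in\mathcal{O}$, then $(x,\lambda z)\in\mathcal{O}$ for all $\lambda\in[0,1]$. This allows buildings, poles, and vertical fences of any footprint. By \eqref{eq:slope}, $\Omega$ is an open set of vectors $\mathbf{u}=(u_1,\dots,u_N)\in\mathbb{R}^{2N}$. The next lemma shows that all the cables can be raised together.

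\begin{lemma}\label{lem:raise}
Under these assumptions, replacing $\mathbf{u}$ by $\lambda\mathbf{u}$ with $\lambda\in[0,1]$ decreases none of the distances in \eqref{eq:clear}.
\end{lemma}
\begin{proof}
Let $\lambda>0$ and $\mathbf{A}_i=(a_i,0)$. The new cable $C_i^\lambda$ consists of the points $(a_i+z\lambda u_i,z)$ with $0\le z\le L_i/\sqrt{1+\lambda^2|u_i|^2}$. The map $S(x,z):=(x,\lambda z)$ sends such a point to the point of the original line at height
\[
\lambda z\le\frac{L_i}{\sqrt{\lambda^{-2}+|u_i|^2}}\le\frac{L_i}{\sqrt{1+|u_i|^2}}.
\]
Thus $S(C_i^\lambda)\subset C_i$. Also $S(\mathcal{O})\subset\mathcal{O}$. Since $S$ is $1$-Lipschitz, we obtain $\dist(C_i^\lambda,C_j^\lambda)\ge\dist(C_i,C_j)$ and $\dist(C_i^\lambda,\mathcal{O})\ge\dist(C_i,\mathcal{O})$. The case $\lambda=0$ follows by continuity.
\end{proof}

\begin{theorem}\label{thm:flat}
Consider any fleet anchored on level ground, with any clearances and with obstacles without overhangs. If $\Omega$ is nonempty, it is star-shaped about $\mathbf{u}=0$, and hence contractible. Any $\mathbf{u}^0,\mathbf{u}^d\in\Omega$ are joined in $\Omega$ by
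\begin{equation}\label{eq:path}
\mathbf{u}(s):=\begin{cases}(1-s)\,\mathbf{u}^0,&0\le s\le1,\\ (s-1)\,\mathbf{u}^d,&1\le s\le2.\end{cases}
\end{equation}
This path is continuous in its endpoints, its margin is never below the smaller of their margins, and vehicle $i$ travels less than $\pi L_i$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:raise} to $\mathbf{u}^0$ and to $\mathbf{u}^d$. On each half of the path, a vehicle follows a meridian between the zenith and a point of the open upper hemisphere.
\end{proof}

\subsection{Presence of Relief}

From here to the end of this section, the cables are thin and $h:\mathbb{R}^2\to\mathbb{R}$ is Lipschitz.

\subsubsection{Posts, Probes, and Braces}

A non-horizontal line $\ell$ has the form $x=a+zu$. For two such lines, define
\begin{equation}\label{eq:D}
D(\ell,\ell'):=\det(a-a',u-u')=\det\big(x(z)-x'(z),u-u'\big),
\end{equation}
where the last expression does not depend on $z$. The lines are skew if and only if $D\ne0$. If $D=0$ and $u\ne u'$, they meet at the height $-\langle a-a',u-u'\rangle/|u-u'|^2$. A line is \emph{steep} if $|u|\operatorname{Lip}(h)<1$. It then crosses the terrain once and stays above it afterwards.

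Consider $n$ pairwise skew steep lines, called \emph{posts}, each carrying an upward cable anchored at some height $h_k$. A post may be anchored on a mast, provided that these cables form an admissible formation. A \emph{probe} of three posts $\ell_1,\ell_2,\ell_3$ is a steep line $\ell_0$ that crosses the terrain at a height $h_0$ and meets each $\ell_k$ at a height $z_k>\max\{h_0,h_k\}$.

The heights $z_k$ are distinct. The vectors $v_k:=u_k-u_0$ are pairwise independent, since otherwise two posts would be coplanar. Hence $\sum_k w_kv_k=0$ for nonzero weights $w_k$, which are unique up to a common factor. For changes $\boldsymbol{\xi}=(\xi_1,\dots,\xi_n)$ of the slopes of the posts, the \emph{functional} of the probe is
\begin{equation}\label{eq:nu}
\nu(\boldsymbol{\xi}):=\sum_{k=1}^3w_k\frac{z_k-h_k}{z_k-h_0}\det(\xi_k,v_k).
\end{equation}
It vanishes if and only if some $\xi_0\in\mathbb{R}^2$ satisfies
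\begin{equation}\label{eq:follow}
(z_k-h_k)\det(\xi_k,v_k)=(z_k-h_0)\det(\xi_0,v_k),\qquad k=1,2,3.
\end{equation}
Indeed, two of these equations determine $\xi_0$, and the third is then equivalent to $\nu=0$. The posts are \emph{rigid} if $\boldsymbol{\xi}=0$ is the only common zero of the functionals of all their probes. The following lemma turns rigid posts into a locked fleet.

\begin{lemma}\label{lem:lock}
Consider $n$ rigid posts and $2n$ probes with independent functionals. Assume that the cables of the posts extend strictly beyond the contacts that define these probes. Then there is $K>0$ with the following property. For every $\delta\in(0,1/K)$, one can add $4n$ cables, called braces, anchored on the terrain and with parameters $(a,u)$ within $K\delta$ of those of the probes, so that the formation is admissible and no slope changes by more than $K\delta$ along any admissible path that starts from it.
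\end{lemma}
\begin{proof}
Use each probe twice, with the weights $w_k$ and $-w_k$, so that the functionals come in opposite pairs. Translate each copy horizontally by a small vector $\alpha$, and anchor a brace where the translated line crosses the terrain. The height of this anchor is $h_0+O(|\alpha|)$. Make the brace extend beyond $z_1,z_2,z_3$, and denote its slope by $u_0+\xi_0$. Let $r$ be the largest norm of the vectors $\xi$ over all posts and braces.

Define $G_k:=w_kD(\text{post }k,\text{brace})/(z_k-h_0)$. Evaluating \eqref{eq:D} at $z_k$ gives
\begin{equation}\label{eq:gap}
G_k=w_k\det\left(\frac{(z_k-h_k)\xi_k-\alpha}{z_k-h_0}-\xi_0,\;v_k\right)+O(r^2+|\alpha|^2).
\end{equation}
The vector $\sum_kw_kv_k/(z_k-h_0)$ is nonzero, because the $z_k$ are distinct and the weights are unique up to a factor. We can therefore choose $\alpha=O(\delta)$ such that
\begin{equation}\label{eq:sum}
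G_1+G_2+G_3=\nu(\boldsymbol{\xi})+\delta+O(r^2+\delta^2).
\end{equation}
For the initial formation, take $\boldsymbol{\xi}=0$, and take $\xi_0=O(\delta)$ such that the linear parts of $G_1$ and $G_2$ equal $\delta/3$. All three $G_k$ are then $\delta/3+O(\delta^2)>0$. A generic change of size at most $\delta^2$ in each pair $(\alpha,\xi_0)$ preserves these estimates and makes each brace skew to all the other lines and to the masts. The formation is then admissible.

While $r$ and $\delta$ are below a fixed constant $r_0$, the equality $G_k=0$ would make two lines meet near the height $z_k$, and hence two cables touch. All the $G_k$ therefore stay positive along an admissible path. By \eqref{eq:sum}, each of the $2n$ functionals is bounded on both sides by $O(\delta+r^2)$, so that $\boldsymbol{\xi}=O(\delta+r^2)$. Then $0<G_k<G_1+G_2+G_3=O(\delta+r^2)$, and \eqref{eq:gap} gives $\xi_0=O(\delta+r^2)$.

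Consequently, $r\le K_1(\delta+r^2)$ while $r<r_0$, and $r\le K_1\delta$ initially, for some constant $K_1$. If $4K_1^2\delta<1$ and $2K_1\delta<r_0$, the value $r=2K_1\delta$ violates the first inequality. By continuity, $r$ remains below this value.
\end{proof}

On level ground without masts, posts are never rigid. The obstruction consists of the \emph{trivial motions}
\begin{equation}\label{eq:trivial}
\gamma(\ell):=\beta+\sigma_1a+\sigma_2u,\qquad\beta\in\mathbb{R}^2,\quad\sigma_1,\sigma_2\in\mathbb{R},
\end{equation}
which include the raising motion of Lemma \ref{lem:raise}. Two lines that meet at height $z$ satisfy $a-a'=-z(u-u')$. Therefore,
\begin{equation}\label{eq:keep}
\det\big(\gamma(\ell)-\gamma(\ell'),u-u'\big)=0\qquad\text{whenever $\ell$ meets $\ell'$}.
\end{equation}

\begin{lemma}\label{lem:trivial}
Let $h=0$, and let the posts $\ell_1,\ell_2$ be anchored at height zero. For every $\boldsymbol{\xi}$, there is a unique trivial motion with $\gamma(\ell_1)=\xi_1$ and $\gamma(\ell_2)=\xi_2$. For a probe of $\ell_1,\ell_2,\ell_3$, the equation $\nu(\boldsymbol{\xi})=0$ is equivalent to
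\begin{equation}\label{eq:third}
\det\big((z_3-h_3)\xi_3-z_3\gamma(\ell_3),v_3\big)=0.
\end{equation}
If $h_3=0$ and this holds for two distinct probes, then $\xi_3=\gamma(\ell_3)$.
\end{lemma}
\begin{proof}
The first claim holds because $a_1-a_2$ and $u_1-u_2$ are independent. By \eqref{eq:keep}, we have $\sum_kw_k\det(\gamma(\ell_k),v_k)=\det(\gamma(\ell_0),\sum_kw_kv_k)=0$. Subtracting this from \eqref{eq:nu} gives \eqref{eq:third}. Finally, two probes with parallel vectors $v_3$ lie in one plane through $\ell_3$. Both contain the two points where $\ell_1$ and $\ell_2$ cross this plane, so they coincide.
\end{proof}

\subsubsection{Locking Properties}

The next proposition states that any departure from a plane can be used to eliminate the trivial motions.

\begin{proposition}\label{prop:terrain}
If $h$ is Lipschitz and not affine, there is a rigid family of at least $3$ and at most $14$ posts anchored on the terrain.
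\end{proposition}
\begin{proof}
See Appendix \ref{app:terrain}.
\end{proof}

Together with Theorem \ref{thm:flat} and Lemma \ref{lem:lock}, this characterizes the terrains without locking.

\begin{theorem}\label{thm:terrain}
Consider thin cables anchored on a Lipschitz terrain $h:\mathbb{R}^2\to\mathbb{R}$. The set $\Omega$ is path-connected for every fleet if and only if $h$ is affine. If $h$ is not affine, then for every $\varrho>0$ there is a fleet of at most $70$ vehicles with an admissible formation from which no vehicle can move farther than $\varrho$.
\end{theorem}
\begin{proof}
If $h$ is affine, rotate the terrain to the horizontal and apply Theorem \ref{thm:flat}. Otherwise, Proposition \ref{prop:terrain} and Lemma \ref{lem:lock} give $5n\le70$ cables whose lengths do not depend on $\delta$ and whose slopes can change by at most $K\delta$. The formation with all cables vertical is admissible. It cannot be reached for small $\delta$, because skew posts have distinct slopes.
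\end{proof}

The fleet of Theorem \ref{thm:terrain} also locks for small positive clearances, since both formations remain admissible and $\Omega$ only shrinks.

\subsection{Presence of Masts}

We now return to level ground and ask how many anchors can be raised.

\begin{lemma}\label{lem:one}
For thin cables on level ground with exactly one anchor on a mast, $\Omega$ is path-connected.
\end{lemma}
\begin{proof}
Let $(b,H)$ be the raised anchor. Since $\Omega$ is open, a small motion makes the lines of the ground cables skew to each other, to the line of the mast, and to the line of the raised cable. Let $u_i^*:=(b-a_i)/H$ be the slope that points from anchor $i$ to $(b,H)$. Move the ground cables by
\[
u_i(\lambda):=u_i^*+\lambda(u_i-u_i^*),\qquad\lambda\ge1.
\]
Because $u_i^*-u_j^*$ is parallel to $a_i-a_j$, each $D(\ell_i,\ell_j)$ is multiplied by $\lambda$. Next, consider a line through $(b,H)$ that misses anchor $i$. The slopes for which $\ell_i$ is coplanar with it form a straight line through $u_i^*$. Hence $\ell_i$ also stays skew to the mast and to the raised cable.

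Since $u_i\ne u_i^*$, the ground cables lie below the lowest point of the raised cable when $\lambda$ is large. Rotate that cable upward until it is vertical, which does not lower its lowest point. Together with the mast, it is now an obstacle without overhangs, and Lemma \ref{lem:raise} makes all the other cables vertical. Every formation is thus connected to the same one.
\end{proof}

In the \emph{reachability problem}, the input consists of rational anchors and lengths, and of two admissible formations given by rational direction vectors. The question is whether a path in $\Omega$ joins them.

\begin{proposition}\label{prop:hard}
For thin cables on level ground, the reachability problem is PSPACE-hard when two anchors are on masts of height $1$ and all the others are on the ground.
\end{proposition}
\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

\begin{theorem}\label{thm:masts}
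Consider thin cables on level ground. With no mast, $\Omega$ is contractible. With one mast, $\Omega$ is path-connected. With two masts, the reachability problem is PSPACE-complete.
\end{theorem}
\begin{proof}
In view of Theorem \ref{thm:flat}, Lemma \ref{lem:one}, and Proposition \ref{prop:hard}, only membership in PSPACE remains. Use nonzero direction vectors as variables. Each admissibility condition involves at most two cables, or one cable and one mast. By quantifier elimination, it is a fixed Boolean combination of polynomial inequalities in the variables and the data. Deciding whether two points lie in the same component of a set so described is in PSPACE \cite{canny}.
\end{proof}

\section{Onboard Control}

It remains to fly the path \eqref{eq:path} with the dynamics \eqref{eq:model}. Each vehicle receives an applied slope $u$, which defines a reference $\mathbf{p}_a$ through \eqref{eq:slope}. It uses the cascade law of \cite{source},
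\begin{equation}\label{eq:law}
\begin{aligned}
\mathbf{F}_d&:=K_{p,t}\log_{\mathbf{p}}(\mathbf{p}_a)-K_{d,t}\dot{\mathbf{p}}+mg\hat{\mathbf{z}}+T_p\hat{\mathbf{r}},\\
T&:=\|\mathbf{F}_d\|,\qquad\boldsymbol{\tau}:=K_{p,q}\tilde{\mathbf{q}}_v-K_{d,q}\boldsymbol{\omega}.
\end{aligned}
\end{equation}
Here $\log_{\mathbf{p}}(\mathbf{p}_a)$ is the tangent vector at $\mathbf{p}$ that points along the geodesic to $\mathbf{p}_a$ and has the length of this geodesic. It is smooth near $\mathbf{p}=\mathbf{p}_a$, so we omit the regularization used in \cite{source}. The desired attitude $\mathbf{R}_d$ is the minimal rotation from $\hat{\mathbf{z}}$ to $\mathbf{F}_d/T$, and $\tilde{\mathbf{q}}_v$ is the vector part of the quaternion of $\mathbf{R}^T\mathbf{R}_d$ with positive real part. We fix $K_{p,t},K_{d,t},k_1,k_2>0$ and $T_p\in(T_{c,min},T_{max}-mg)$, and set
\[
K_{p,q}:=2k_1/\epsilon^2,\qquad K_{d,q}:=k_2/\epsilon.
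\]
The \emph{hover state} is $\mathbf{p}=\mathbf{p}_a$, $\dot{\mathbf{p}}=0$, $\mathbf{R}=\mathbf{R}_d$, $\boldsymbol{\omega}=0$. We need a stability estimate that is uniform in the reference, and we derive it by a standard two-time-scale argument.

\begin{lemma}\label{lem:onboard}
Fix $U>0$ and $0<L_{min}\le L_{max}$. For sufficiently small $\epsilon$, there are constants $\Gamma_0,b_1,b_2,b_3>0$ and a norm $W$ of smooth local coordinates centered at the hover state with the following property. For $L\in[L_{min},L_{max}]$ and any Lipschitz reference with $|u(t)|\le U$, as long as $W\le\Gamma_0$, the vehicle is higher than its anchor, \eqref{eq:inputs} holds, and
\begin{equation}\label{eq:W}
\dot W\le-b_1W+b_2|\dot u|\quad\text{a.e.},\qquad\|\mathbf{p}-\mathbf{p}_a\|\le b_3W.
\end{equation}
\end{lemma}
\begin{proof}
At hover, $\mathbf{F}_d=mg\hat{\mathbf{z}}+T_p\hat{\mathbf{r}}$ has a positive vertical component, so \eqref{eq:law} is smooth nearby. Also $0<T\le mg+T_p$, $\boldsymbol{\tau}=0$, and $T_c=T_p$, so \eqref{eq:inputs} holds strictly.

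Choose an orthonormal basis of the tangent plane at $\mathbf{p}_a$ that is smooth in $u$. Let $X\in\mathbb{R}^4$ collect the components of $\mathbf{p}-\mathbf{p}_a$ and $\dot{\mathbf{p}}$ along this basis. Write $\mathbf{R}=\mathbf{R}_d\exp(\vartheta^\wedge)$ and $Y:=(\vartheta,\epsilon\boldsymbol{\omega})$. To first order, $\tilde{\mathbf{q}}_v=-\vartheta/2$, the force error $T\mathbf{R}\hat{\mathbf{z}}-\mathbf{F}_d$ is linear in $\vartheta$, and, for constant $u$, the angular velocity of $\mathbf{R}_d$ is linear in $\dot X$. The cable cancels $T_p\hat{\mathbf{r}}$. The linearization is therefore
\[
\dot X=M_1X+B_1Y,\qquad\dot Y=\epsilon^{-1}M_2Y+B_2\dot X,
\]
where $B_1,B_2$ are continuous in $(u,L)$ and independent of $\epsilon$, and
\[
M_1:=\begin{bmatrix}0&\mathbf{I}_2\\-\frac{K_{p,t}}{m}\mathbf{I}_2&-\frac{K_{d,t}}{m}\mathbf{I}_2\end{bmatrix},\qquad
M_2:=\begin{bmatrix}0&\mathbf{I}_3\\-k_1\mathbf{J}^{-1}&-k_2\mathbf{J}^{-1}\end{bmatrix}.
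\]
Both matrices are Hurwitz. Let $P_k>0$ solve $M_k^TP_k+P_kM_k=-\mathbf{I}$, and set $W^2:=X^TP_1X+Y^TP_2Y$. Along the linearization,
\[
\frac{d}{dt}W^2\le-|X|^2-\epsilon^{-1}|Y|^2+b_0\left(|X||Y|+|Y|^2\right),
\]
where $b_0$ is independent of $\epsilon$ and uniform on the compact set of pairs $(u,L)$. Fix $\epsilon$ so small that the right-hand side is at most $-(|X|^2+|Y|^2)/2$. The nonlinear terms add $O(W^3)$. The dependence of the coordinates on $u$ adds $O(W|\dot u|)$. Both bounds are uniform by compactness, and the claims follow for small $\Gamma_0$.
\end{proof}

\section{Constraint Enforcement}

The whole fleet shares one scalar $s\in[0,2]$, and vehicle $i$ receives the slope $u_i(s)$ from \eqref{eq:path}. Let $\mu\in(0,1]$ be a lower bound on the margins of $\mathbf{u}^0$ and $\mathbf{u}^d$, and fix $\kappa>0$. The governor is
\begin{equation}\label{eq:governor}
\dot s=\kappa\max\Big\{\Gamma-\max_iW_i,\;0\Big\},\qquad s(0)=0,\qquad
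\Gamma:=\min\left\{\frac{\Gamma_0}{2},\frac{\mu}{3b_3}\right\},
\end{equation}
and it stops when $s=2$. It needs no prediction and no online collision test.

\begin{theorem}\label{thm:control}
Consider $N$ vehicles \eqref{eq:model} anchored on level ground, with $L_i\in[L_{min},L_{max}]$ and with obstacles without overhangs. Let $\mathbf{u}^0,\mathbf{u}^d\in\Omega$ have margins at least $\mu$ and satisfy $|u_i^0|,|u_i^d|\le U$. Apply \eqref{eq:law}, with the gains of Lemma \ref{lem:onboard}, and \eqref{eq:governor}. If $W_i(0)\le\Gamma$ for all $i$, then the formation is admissible and \eqref{eq:inputs} holds for all $t\ge0$. The reference reaches $\mathbf{u}^d$ no later than
\begin{equation}\label{eq:time}
t^*:=\frac1k+\frac{2k}{\kappa b_1\Gamma},\qquad k:=b_1+\kappa b_2U,
\end{equation}
and each vehicle then converges exponentially to its desired hover state. For given $U$, $L_{min}$, $L_{max}$, and $\mu$, the gains, $\Gamma$, and $t^*=O(1/\mu)$ do not depend on $N$, the anchors, or the obstacles.
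\end{theorem}
\begin{proof}
The closed loop is locally Lipschitz until $s=2$. Let $\Delta:=\Gamma-\max_iW_i$. Since $|\dot u_i|\le U\dot s$, Eq. \eqref{eq:W} gives
\[
\dot\Delta\ge b_1(\Gamma-\Delta)-\kappa b_2U\max\{\Delta,0\}\quad\text{a.e.}
\]
while all $W_i\le\Gamma_0$. The right-hand side is positive for $\Delta\le0$. Hence $W_i\le\Gamma$ for all $i$ and $t$, the solution exists for all times, and Lemma \ref{lem:onboard} applies throughout.

Each point of a cable is within $b_3\Gamma\le\mu/3$ of the corresponding point of its reference cable. The reference formation has margin at least $\mu$ by Theorem \ref{thm:flat}, so the actual formation has margin at least $\mu/3$.

Finally, $\dot\Delta\ge b_1\Gamma-k\Delta$ yields $\Delta(t)\ge(b_1\Gamma/k)(1-e^{-kt})$. Thus $s(t)\ge(\kappa b_1\Gamma/k)(t-1/k)$ as long as $s<2$, which proves \eqref{eq:time}. Afterwards, $\dot W_i\le-b_1W_i$.
\end{proof}

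\section{Conclusions}

This note determines on which Lipschitz terrains every fleet with thin taut cables of fixed length can be reconfigured: they are exactly the planes. On level ground, a synchronized motion along meridians decreases no distance between cables, and a scalar governor uses it to steer arbitrarily many quadrotors. Two raised anchors are enough to make reachability PSPACE-complete. The number 70 has not been optimized, and sagging cables are not covered.

\appendix

\section{Proof of Proposition \ref{prop:terrain}}\label{app:terrain}

The map $(x,z)\mapsto(x,z/\varepsilon)$ sends the terrain $\varepsilon h$ to $h$, and it preserves steepness, probes, and rigidity. It is therefore enough to find rigid posts on the terrain $\varepsilon h$ for one $\varepsilon>0$.

\paragraph{Step 1: A family of skew lines.}
Identify $\mathbb{R}^2$ with $\mathbb{C}$, keep $\langle\cdot,\cdot\rangle$ for the real scalar product, and put $\zeta:=z-2$. We use the classical fibration of space by the lines
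\[
\mathcal{F}_c:\quad x=c(1+\ii\zeta),\qquad c\in\mathbb{C}.
\]
These \emph{fibers} are pairwise skew, since $D(\mathcal{F}_c,\mathcal{F}_{c'})=|c-c'|^2$. The fibers over a circle $c=c_0+\rho e^{\ii\varphi}$ rule a hyperboloid, whose second ruling consists of the lines
\[
\mathcal{H}_\psi:\quad x=c_0(1+\ii\zeta)+\rho e^{\ii\psi}(1-\ii\zeta).
\]
The lines $\mathcal{F}_c$ and $\mathcal{H}_\psi$ meet at $\zeta=\tan\frac{\psi-\varphi}{2}$. There, the difference of their slopes is
\begin{equation}\label{eq:normal}
v=\ii\rho(e^{\ii\varphi}+e^{\ii\psi})=\frac{2\ii\,\mathbf{n}}{1+\zeta^2},\qquad
\mathbf{n}:=\rho e^{\ii\varphi}(1+\ii\zeta)=\rho e^{\ii\psi}(1-\ii\zeta).
\end{equation}
In particular, $\det(\cdot,v)$ is a positive multiple of $\langle\cdot,\mathbf{n}\rangle$.

The meeting height exceeds $1$ if $\psi-\varphi\in(-\pi/2,\pi)$ modulo $2\pi$. Each fiber thus excludes only a quarter of the values of $\psi$. For any three non-collinear values of $c$, there is consequently an open arc $I$ such that $\mathcal{H}_\psi$ meets the three fibers above height $1$ for all $\psi\in I$. We call such a triple, together with such an arc, a \emph{test}.

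\paragraph{Step 2: Every nonzero trivial motion fails a test.}
On the fibers we have $a=c(1-2\ii)$ and $u=\ii c$. Hence the trivial motions take the form $\gamma=\beta+\chi a$ on them, where $(\beta,\chi)\in\mathbb{C}^2$ depends bijectively and linearly on the parameters in \eqref{eq:trivial}. The line $\mathcal{H}_\psi$ crosses $z=0$ at $x_\psi:=x_0+\rho(1+2\ii)e^{\ii\psi}$, where $x_0:=c_0(1-2\ii)$. Define
\[
f_\gamma(\psi):=\langle\beta+\chi x_\psi,x_\psi-x_0\rangle=\langle\beta+\chi x_0,x_\psi-x_0\rangle+5\rho^2\operatorname{Re}\chi.
\]
Let $\mathcal{T}_d$ be the space of real trigonometric polynomials of degree at most $d$. We say that $\gamma$ \emph{passes} a test if $h(x_\psi)f_\gamma(\psi)$ agrees on $I$ with an element of $\mathcal{T}_2$.

Suppose that $\gamma\ne0$ passes all tests. On a given circle, every arc of length $\pi$ belongs to a test with three nearby values of $\varphi$. Trigonometric polynomials that agree on an arc coincide, so $h(x_\psi)f_\gamma(\psi)$ belongs to $\mathcal{T}_2$ on the entire circle.

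If $\sqrt5\,\rho|\chi|<|\beta+\chi x_0|$, then $f_\gamma\in\mathcal{T}_1$ has two simple zeros, and the product vanishes at both. Dividing the corresponding polynomials in $e^{\ii\psi}$ and using the continuity of $h$, we get $h(x_\psi)\in\mathcal{T}_1$. The second Fourier coefficient of $h$ therefore vanishes on all small circles with centers in the set $\{x_0:\beta+\chi x_0\ne0\}$, where the bound on the radius is locally uniform. This set is the plane minus at most one point.

Mollifying $h$ and expanding to second order in $\rho$ gives $\partial_1^2h=\partial_2^2h$ and $\partial_1\partial_2h=0$ on this set, in the sense of distributions. All third derivatives then vanish, so $h$ is an affine function plus a multiple of $|x|^2$. The multiple is zero because $h$ is Lipschitz. This contradicts the hypothesis on $h$.

The motions that pass a given test form a linear subspace of a real space of dimension four. Hence we can select at most four tests such that only $\gamma=0$ passes all of them. Take as posts their fibers and two further fibers $\mathcal{F}_{c'},\mathcal{F}_{c''}$, where the line through $c'$ and $c''$ contains none of the other values of $c$. There are at most $14$ posts.

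\paragraph{Step 3: The posts are rigid for small $\varepsilon$.}
Consider the lines $\mathcal{H}_\psi$ that meet a non-collinear triple of posts above height $1$. These lines and the posts have bounded parameters. For small $\varepsilon$, they are steep and cross the terrain $\varepsilon h$ at heights $O(\varepsilon)$, so these $\mathcal{H}_\psi$ are probes.

Suppose that the posts are not rigid along a sequence $\varepsilon\to0$. Choose common zeros $\boldsymbol{\xi}^\varepsilon$ of the functionals, with unit norm, and pass to a subsequence with limit $\boldsymbol{\xi}$. The functional of each of the above probes converges to its functional on level ground. Lemma \ref{lem:trivial}, applied with $\mathcal{F}_{c'}$ and $\mathcal{F}_{c''}$, shows that $\boldsymbol{\xi}$ is the restriction of a trivial motion $\gamma\ne0$. We prove that $\gamma$ passes each selected test, which is a contradiction.

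Fix a selected test, with angles $\varphi_1,\varphi_2,\varphi_3$, and use $(\varphi,\psi)$ as coordinates on its hyperboloid. Let $y(z)\in\mathbb{R}^2$ be affine in $z$. By \eqref{eq:normal}, the quantity $\langle y(z),\mathbf{n}\rangle$ is a polynomial of degree at most two in $\zeta$ when either $\varphi$ or $\psi$ is fixed. Hence $\langle y(z),\mathbf{n}\rangle/(1+\zeta^2)$ belongs to $\mathcal{T}_1$ in the other angle. Interpolation at the three angles $\varphi_k$ gives a unique $\Phi^\varepsilon\in\mathcal{T}_1\otimes\mathcal{T}_1$ such that
\[
\Phi^\varepsilon(\varphi_k,\psi)=\frac{(z-h_k)\langle\xi_k^\varepsilon,\mathbf{n}\rangle}{1+\zeta^2},\qquad k=1,2,3.
\]
Its coefficients converge to those of the function $\Phi$ defined in the same way from $\boldsymbol{\xi}$ and $h_k=0$.

For $\psi\in I$, let $\xi_0$ be given by \eqref{eq:follow} for the probe $\mathcal{H}_\psi$. Then
\begin{equation}\label{eq:Phi}
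\Phi^\varepsilon(\varphi,\psi)=\frac{(z-h_0)\langle\xi_0,\mathbf{n}\rangle}{1+\zeta^2},
\end{equation}
because both sides belong to $\mathcal{T}_1$ in $\varphi$ and agree at three points. By \eqref{eq:keep}, the same formula holds for $\Phi$ with $h_0=0$ and $\xi_0=\gamma(\mathcal{H}_\psi)$. Using \eqref{eq:keep} once more, we find $\Phi=z\langle\gamma(\mathcal{F}_c),\mathbf{n}\rangle/(1+\zeta^2)$, where $\mathcal{F}_c$ is the fiber through the point considered.

Now regard these functions as functions of $(z,\psi)$, through $\varphi=\psi-2\arctan(z-2)$. At $z=0$ we have $\mathbf{n}=x_\psi-x_0$, and so $\partial_z\Phi|_{z=0}=f_\gamma(\psi)/5$. By \eqref{eq:Phi}, $\Phi^\varepsilon$ vanishes at $z=h_0=\varepsilon h(x_\psi)+O(\varepsilon^2)$. The mean value theorem gives
\[
\lim_{\varepsilon\to0}\ \varepsilon^{-1}\Phi^\varepsilon\big|_{z=0}=-\tfrac15h(x_\psi)f_\gamma(\psi),\qquad\psi\in I.
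\]
On $z=0$, the difference $\varphi-\psi$ is constant, so $\Phi^\varepsilon|_{z=0}\in\mathcal{T}_2$. A finite-dimensional space of functions on $I$ is closed under pointwise limits. Therefore $\gamma$ passes the test. \hfill$\square$

\section{Proof of Proposition \ref{prop:hard}}\label{app:hard}

A \emph{constraint graph} is a cubic graph without loops whose edges have weights $\varpi_e\in\{1,2\}$, such that the weights at each vertex are $(1,1,2)$ or $(2,2,2)$. An orientation is \emph{legal} if each vertex has incoming weight at least $2$. It is PSPACE-complete to decide whether two legal orientations are joined by single edge reversals through legal orientations \cite{hearn}. We reduce this problem to reachability. Each vertex and each edge is represented by one moving cable, and all the other cables are immobilized by Lemma \ref{lem:lock}.

\paragraph{Step 1: A rigid frame with two masts.}
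Use the fibers of Appendix \ref{app:terrain}. Anchor $\mathcal{F}_1,\mathcal{F}_{\ii},\mathcal{F}_0$ on the ground, and anchor $\mathcal{F}_{2\ii},\mathcal{F}_{3\ii}$ at height $1$. The masts stand at $x=2+2\ii$ and $x=3+3\ii$. The first three fibers miss them, since they satisfy $|x|\le\sqrt5$ for $0\le z\le1$.

Let $\boldsymbol{\xi}$ be a common zero of all the functionals. By Lemma \ref{lem:trivial}, it agrees with one trivial motion $\gamma$ on the three ground posts. For $c\in\{2\ii,3\ii\}$, put $y(z):=(z-1)\xi_c-z\gamma(\mathcal{F}_c)$. Let $c_0$ be the center of the circle through $1,\ii,c$, or of the circle through $1,0,c$. Equations \eqref{eq:third} and \eqref{eq:normal} give
\[
\langle y(z),(c-c_0)(1+\ii\zeta)\rangle=0
\]
on an interval of heights, and hence for all $z$.

The two circles are distinct, because $0,\ii,c$ are collinear. They meet at both $1$ and $c$, so they are not tangent, and the two vectors $c-c_0$ are independent over $\mathbb{R}$. It follows that $y\equiv0$, that is, $\xi_c=0$ and $\gamma(\mathcal{F}_c)=0$. A trivial motion that vanishes on two skew lines is zero. Hence $\boldsymbol{\xi}=0$, and the frame is rigid. Fix ten probes with independent functionals. They can be taken rational, because rational points are dense on the circles used.

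For the triple $\mathcal{F}_1,\mathcal{F}_{\ii},\mathcal{F}_0$, the angles $\varphi$ of the first two fibers differ from that of the third by $\pm\pi/2$. Every line $\mathcal{H}_\psi$ that meets $\mathcal{F}_0$ at a height in $(2,3)$ is therefore a probe. By continuity, the vertical axis $\mathcal{F}_0$ has a fixed open neighborhood $\mathcal{U}$ in the space of lines with the following property. Each $R\in\mathcal{U}$, anchored on the ground, is skew to $\mathcal{F}_1$ and $\mathcal{F}_{\ii}$, and the transversals of these two fibers through the points of $R$ at heights $7/3$ and $8/3$ are probes. We call them the \emph{probes of $R$}.

By Lemma \ref{lem:trivial}, the frame remains rigid when ground posts from $\mathcal{U}$ are added, provided that all posts are pairwise skew. The ten fixed probes and the two probes of each new post have independent functionals.

\paragraph{Step 2: Vertex lines, edge lines, and rails.}
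All the remaining cables are anchored on the ground. For each vertex $j$, choose a line $V_j$ close to the vertical axis. For each edge $e=\{j,j'\}$, choose a line $E_e\in\mathcal{U}$ that meets $V_j$ at a height in $(1,2)$ and $V_{j'}$ at a height in $(3,4)$. These choices are generic, in the sense made precise below.

The line $V_j$ is a probe of its three edge lines. Write its functional as $\nu_j=\sum_{e\ni j}\nu_{j,e}(\xi_e)$. The forms $\nu_{j,e}$ and $\nu_{j',e}$ are independent, because $V_j$ and $V_{j'}$ are skew. For a small scale $\sigma>0$, define affine coordinates $(y_{e,j},y_{e,j'})$ on the slope plane of $E_e$ by
\[
\nu_{j,e}(\xi_e)=\sigma\left(\varpi_ey_{e,j}-\tfrac12\right).
\]
Let $G_{j,e}$ be the functions \eqref{eq:gap} for the cable on $V_j$, with $\alpha=0$. They have no remainder term, since $D$ is affine in the slopes of cables anchored at height zero. Thus,
\begin{equation}\label{eq:vertex}
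\sum_{e\ni j}G_{j,e}=\sigma\Big(\sum_{e\ni j}\varpi_ey_{e,j}-\frac32\Big).
\end{equation}

In the coordinate plane of each edge, consider the three rays with direction $(0,1)$ and origins
\[
(-0.1,-1),\qquad(1.1,-1),\qquad(0.1,0.05),
\]
together with their mirror images in the diagonal. The third ray and its image are called \emph{inner}, and the other four \emph{outer}. The six rays enclose an L-shaped region around the path $\Lambda$ formed by the segments from $(0,0)$ to $(1,0)$ and to $(0,1)$. Their distance from $\Lambda$ is at least $0.05$.

For each ray, choose a line $R\in\mathcal{U}$, called a \emph{rail}, that meets $E_e$ at a height $z_R\in(5,6)$. Choose the small vector $a_R-a_e$ so that, read as a direction in the slope plane with the coordinates above, it is within an angle $10^{-3}$ of the ray. This condition does not depend on $\sigma$.

The vertex lines, the edge lines, and the rails are chosen one at a time, in this order. We require each to be skew to the frame, to the ten fixed probes, to the lines of the masts, and to all earlier lines other than those it is prescribed to meet. We also require the probes of each rail to be skew to all vertex and edge lines. Each requirement excludes only a proper algebraic subset of the choices, for the following reasons.
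\begin{itemize}
\item Vertex lines range over an open set of lines.
\item Suppose that a line $\ell\ne V_j$ is coplanar with an open set of transversals of $V_j$ and $V_{j'}$. Then $\ell$ lies in the plane through $V_{j'}$ and $Q$ for infinitely many points $Q\in V_j$, and so $\ell=V_{j'}$.
\item The possible rails through a given point of $E_e$ fill an open set of directions. They cannot all be coplanar with a line that misses this point.
\item A probe of $R$ is coplanar with a vertex or edge line $\ell$ only if the corresponding point of $R$ lies on the quadric through $\ell,\mathcal{F}_1,\mathcal{F}_{\ii}$. That point ranges over an open subset of a horizontal plane, and the quadric through three pairwise skew lines contains no plane.
\end{itemize}

\paragraph{Step 3: Placing the rays.}
Keep the anchor of each rail and add $\xi^*$ to its slope, where $\xi^*=O(\sigma)$ is the value of $\xi_e$ at the origin of its ray. Recompute its two probes, and choose its length so that its tip is at height $z_R$. Let the vertex and edge cables extend above height $7$. The lines of the edge cable and of the rail meet at height $z$ exactly when
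\[
\xi_e=\xi^*+\left(\frac1z-\frac1{z_R}\right)(a_R-a_e).
\]
The rail occupies the heights $z\le z_R$. Hence, within the coordinate square $[-2,2]^2$, the two cables touch exactly on the ray that starts at $\xi^*$ and has the direction $a_R-a_e$.

Fix $\sigma$ so small that the rails stay in $\mathcal{U}$, and that all the skew pairs of Step 2 stay skew under the changes of order $\sigma$ made here and in Step 4. Next, apply Lemma \ref{lem:lock} to the frame and the rails, with $\delta$ much smaller than $\sigma$, and round the lengths of the rails to rational numbers with error at most $\delta$. The braces are close to the probes, so they are skew to the vertex and edge cables.

The conclusion of Lemma \ref{lem:lock} is unaffected by the presence of further cables. Along any admissible path, each forbidden ray keeps its direction, which depends only on the anchors. For small $\delta$, its origin stays within $10^{-3}$ of the prescribed point. Inside the square $[-2,2]^2$, each ray and its supporting line thus stay within $0.01$ of their nominal positions.

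This construction takes polynomial time. Each generic choice, including those in Lemma \ref{lem:lock}, must avoid the zeros of polynomially many nonzero polynomials of bounded degree in a bounded number of variables. A search over a rational grid with polynomially many points achieves this. Each line depends on earlier ones through a bounded number of rational operations, so all the data have polynomial bit length. The nonzero determinants and the constants in Lemma \ref{lem:lock} then lie between $2^{-q}$ and $2^q$ in absolute value, with $q$ polynomial in the size of the graph. Therefore, first $\sigma$ and then $\delta$ can be chosen with polynomial bit length.

\paragraph{Step 4: Equivalence of the two problems.}
Encode a legal orientation by setting $y_{e,j}=1$ if $e$ points to $j$, and $y_{e,j}=0$ otherwise. Place each vertex cable so that its three $G_{j,e}$ are equal. They are positive by \eqref{eq:vertex}. Put the posts and the braces in the formation given by Lemma \ref{lem:lock}. The resulting formation is admissible and has rational slopes.

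Suppose that reversing one edge leads from a legal orientation to another. Move that edge cable along $\Lambda$, and keep the three $G_{j,e}$ equal at each vertex. Each sum $\sum_e\varpi_ey_{e,j}$ stays between its initial and final values, and hence is at least $2$. All the $G_{j,e}$ remain positive, the path $\Lambda$ avoids the rays, and all other pairs involving a moving cable stay skew. The motion is therefore admissible.

Conversely, consider an admissible path that starts from an encoded orientation. Initially, the point $(y_{e,j},y_{e,j'})$ is strictly inside the quadrilateral bounded by the four outer lines, and strictly on the side of $(0,0)$ of at least one inner line. Suppose that this fails for a first time. The point is then on an outer ray, or it is on one inner line and on or beyond the other. In the latter case both coordinates are at least $0.09$, so the point is on an inner ray. Both cases are collisions. Consequently, at all times,
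\begin{equation}\label{eq:L}
-0.11\le y_{e,j},\,y_{e,j'}\le1.11,\qquad\min\{y_{e,j},y_{e,j'}\}\le0.11.
\end{equation}
As long as the three $G_{j,e}$ of a vertex are nonnegative, \eqref{eq:vertex} and \eqref{eq:L} show that they are $O(\sigma)$. The slope of the vertex cable is then within $O(\sigma)$ of that of $V_j$, and a zero of $G_{j,e}$ would be a collision. Hence these functions stay positive, and $\sum_{e\ni j}\varpi_ey_{e,j}>3/2$ at all times.

Call the pair $(e,j)$ \emph{active} if $y_{e,j}>1/8$. By \eqref{eq:L}, each edge has at most one active end. The active edges at each vertex have total weight at least $2$, since otherwise
\[
\sum_{e\ni j}\varpi_ey_{e,j}\le\max\left\{1.11+\tfrac38,\ \tfrac68\right\}<\tfrac32.
\]
Call an orientation \emph{compatible} with a formation if every edge with an active end points to that end. Compatible orientations exist and are legal. Any two of them are joined by legal reversals of the remaining edges.

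Being active is an open condition. Thus, an orientation that is compatible at a time sufficiently close to $t$ is also compatible at time $t$. The reversal class of the compatible orientations is therefore locally constant along the path, and hence constant. The only orientation compatible with an encoded formation is the one that it encodes. Two encoded formations are thus joined in $\Omega$ if and only if their orientations are joined by legal reversals. \hfill$\square$

\end{document}
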